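\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\PD}[1]{{+\Delta #1}}
\newcommand{\MD}[1]{{-\Delta #1}}
\newcommand{\pd}[1]{{+\partial #1}}
\newcommand{\md}[1]{{-\partial #1}}
\newcommand{\non}{{\sim}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\Rsd}{R_{\mathrm{sd}}}
\newcommand{\app}{\mathit{app}}
\newcommand{\dis}{\mathit{dis}}
\newcommand{\Sup}{\mathit{Sup}}

\title{\bf A Direct Proof that Propositional Defeasible Logic\\ has Linear Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maher proved that the consequences of a finite propositional defeasible theory
can be computed in linear time on a random access machine.
We give a short, self-contained proof for the full logic,
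including defeaters and priorities.
The conditions of the four inference rules form a monotone circuit of linear size,
and propagating truth through it, with one counter per node,
lists a derivation of all the consequences.
The theory is never transformed or simplified.
\end{abstract}

\section{Introduction}

Non-monotonic inference is usually expensive.
In propositional default logic and autoepistemic logic, for instance,
sceptical reasoning is $\Pi^p_2$-complete \cite{Gottlob92}.
Defeasible logic \cite{Nute94} is a notable exception:
Maher \cite{Maher01} showed that all consequences of a finite propositional theory
can be found in time linear in its size.

His proof has three layers.
Three transformations, whose correctness is imported from \cite{ABGM01},
normalize the theory and remove its defeaters and priorities.
After the strict rules have been duplicated,
a system with ten kinds of transition simplifies the theory step by step.
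The simplifications are shown to preserve consequences,
with an appeal to the coherence of the logic \cite{Billington93}.
Finally, a structure of doubly-linked lists carries them out in linear time.

Later work has extended and refined this method.
It is applied to another defeasible logic in \cite{MTAWC20}.
Lam and Governatori \cite{LG11} introduced inferiorly defeated rules,
which allow priorities to be handled directly,
and Governatori et al.\ \cite{GORS13} combine this idea with Maher's algorithm
in a deontic setting.
That approach saves preliminary transformation,
but it still simplifies the theory as conclusions are found,
and so it must still justify the simplifications.

The proof given here needs neither transformation nor simplification.
We write the conditions of the inference rules as a circuit of AND and OR gates.
The circuit has linear size because it shares the gates for rule bodies
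and compares only those pairs of rules that the priority relation lists.
We then feed its outputs back to its inputs and propagate truth.
The order in which the inputs become true is itself a derivation in the original theory,
so there is no equivalence between theories to prove.

The ingredients are known.
That the inference rules define a monotone operator on sets of conclusions
is the basis of the bottom-up characterization of the logic;
see \cite{MG99} and \cite[Section~2.4]{ABGM06}.
Those papers also express the logic as a logic program with negation,
and Maher \cite{Maher23} compiles a related logic into Datalog with negation.
Naming each rule body once is a familiar device in such compilations.
Propagation with counters is the method of Dowling and Gallier for Horn clauses \cite{DG84},
and is standard for AND/OR graphs \cite{Andersen94,LS98}.
Maher \cite{Maher01} notes that his treatment of positive definite conclusions
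resembles that method.
He also remarks that the full logic could be implemented directly in linear time
by imitating the transformation that removes priorities.
Our contribution is the observation that the counter method
applies to all four inference rules as they stand,
and that this proves the whole theorem.
No cited result is used in the proof.

Section~\ref{sec:dl} recalls the logic.
Section~\ref{sec:circuit} builds the circuit,
and Section~\ref{sec:alg} gives the algorithm and proves the theorem.

\section{Defeasible Logic}\label{sec:dl}

The logic is exactly that of \cite{Maher01}.

\subsection{An Informal Presentation}

Facts and strict rules ($\rightarrow$) yield definite conclusions.
A defeasible rule ($\Rightarrow$) gives a reason for its head,
which rules for the opposite literal may contest.
A defeater ($\leadsto$) can contest a conclusion but cannot support one.
Contests are settled by a priority relation, called superiority.
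To establish a literal defeasibly, each opposing rule must be answered,
either by showing that its body fails
or by producing a superior supporting rule whose body holds.
Different opponents may be answered by different rules,
a feature known as team defeat.

\subsection{Formal Definition}\label{sec:formal}

A \emph{literal} is a proposition $p$ or its negation $\neg p$,
and $\non q$ is the complement of the literal $q$.
A \emph{rule} $r$ has a unique label, a finite set $A(r)$ of literals as its \emph{body},
and a literal as its \emph{head}.
It is strict, defeasible, or a defeater.
A \emph{defeasible theory} $D=(F,R,>)$ consists of
a finite set $F$ of literals, the \emph{facts},
a finite set $R$ of rules,
and a binary \emph{superiority relation} $>$ on $R$.
It is customary to require $>$ to be acyclic, but we shall not need this.
We write $R[q]$ for the set of rules with head $q$,
$\Rsd[q]$ for those among them that are strict or defeasible,
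and $\Rs[q]$ for those that are strict.

A theory is presented by listing its facts, its rules and the pairs in $>$,
and $N$ is the number of symbols in this presentation.
Time is measured on a unit-cost random access machine.
As is implicit in \cite{Maher01},
the record for a proposition or label can be reached from its name in constant time;
concretely, names are integers bounded by $O(N)$.\footnote{If names are instead
strings over a fixed alphabet and $N$ counts characters,
a trie replaces them by such integers in $O(N)$ time.}

\subsection{Proof Theory}\label{sec:proof}

A \emph{tagged literal} is one of $\PD{q}$, $\MD{q}$, $\pd{q}$, $\md{q}$.
The symbols $\Delta$ and $\partial$ refer to definite and defeasible provability,
and the sign says whether provability or failure has been established.
A set $X$ of tagged literals \emph{licenses} a tagged literal
under the following conditions.

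\begin{tabbing}
\hspace{1.5em}\=\hspace{3.2em}\=\hspace{2em}\=\hspace{2.8em}\=\kill
\>$\PD{q}$: \> $q\in F$, or $\exists r\in\Rs[q]\ \forall a\in A(r):\PD{a}\in X$.\\[1ex]
\>$\MD{q}$: \> $q\notin F$, and $\forall r\in\Rs[q]\ \exists a\in A(r):\MD{a}\in X$.\\[1ex]
\>$\pd{q}$: \> (1) \> $\PD{q}\in X$, or\\
\>\> (2) \> (2.1) \> $\exists r\in\Rsd[q]\ \forall a\in A(r):\pd{a}\in X$, and\\
\>\>\> (2.2) \> $\MD{\non q}\in X$, and\\
\>\>\> (2.3) \> every $s\in R[\non q]$ satisfies\\
\>\>\>\> (2.3.1) $\exists a\in A(s):\md{a}\in X$, or\\
\>\>\>\> (2.3.2) $\exists t\in\Rsd[q]:\ t>s$ and $\forall a\in A(t):\pd{a}\in X$.\\[1ex]
\>$\md{q}$: \> (1) \> $\MD{q}\in X$, and\\
\>\> (2) \> (2.1) \> $\forall r\in\Rsd[q]\ \exists a\in A(r):\md{a}\in X$, or\\
\>\>\> (2.2) \> $\PD{\non q}\in X$, or\\
\>\>\> (2.3) \> some $s\in R[\non q]$ satisfies\\
\>\>\>\> (2.3.1) $\forall a\in A(s):\pd{a}\in X$, and\\
\>\>\>\> (2.3.2) $\forall t\in\Rsd[q]:\ t\not>s$ or $\exists a\in A(t):\md{a}\in X$.
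\end{tabbing}

A \emph{derivation} in $D$ is a finite sequence of tagged literals, its \emph{lines},
each licensed by the set of lines before it.
A \emph{consequence} of $D$ is a line of some derivation.

Let $L$ consist of $p$ and $\neg p$ for all propositions $p$ occurring in $D$,
and let $T$ be the set of the $4|L|=O(N)$ tagged literals over $L$.
For $q\notin L$ the consequences are always just $\MD{q}$ and $\md{q}$,
and no condition for a member of $T$ refers to them.
We therefore consider only tagged literals in $T$.

\begin{example}\label{ex}
Members ($m$) may normally enter ($e$), entry is otherwise refused,
and a ban ($b$) casts doubt on entry.
Take $F=\{m\}$ and
\[
r_1: m\Rightarrow e,\qquad r_2:\ \Rightarrow\neg e,\qquad
r_3: b\leadsto\neg e,\qquad r_1>r_2 .
\]
Then $\PD{m},\ \pd{m},\ \MD{b},\ \md{b},\ \MD{\neg e},\ \pd{e}$ is a derivation.
In its last line, $r_2$ is answered by (2.3.2) and $r_3$ by (2.3.1).
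\end{example}

\section{The Circuit}\label{sec:circuit}

A \emph{circuit} is a finite acyclic directed graph, whose edges are called \emph{wires}.
Its nodes are the \emph{inputs}, which are the members of $T$ and have no incoming wires,
and the \emph{gates}, each marked AND or OR.
A set $X\subseteq T$ makes an input true if it contains that input.
It makes an AND gate true if it makes all its predecessors true,
and an OR gate true if it makes some predecessor true.
In particular, AND and OR gates without predecessors are the constants true and false.
Since there is no negation, circuits are \emph{monotone}:
a node that is true under $X$ is true under every superset of $X$.

For a rule $s$ with head $\non q$, put
\[
\Sup(s)=\{\,t\in\Rsd[q] \mid t>s\,\}.
\]

\begin{defn}\label{def:circuit}
The circuit $C_D$ has, for each $r\in R$, two gates
expressing that $r$ is applicable and that $r$ is discarded:
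\[
\app(r)=\bigwedge_{a\in A(r)}\pd{a},
\qquad\qquad
\dis(r)=\bigvee_{a\in A(r)}\md{a}.
\]
For each $q\in L$ it has four output gates:
\begin{align*}
g(\PD{q}) &= [q\in F]\ \vee \bigvee_{r\in\Rs[q]}\ \bigwedge_{a\in A(r)}\PD{a},\\
g(\MD{q}) &= [q\notin F]\ \wedge \bigwedge_{r\in\Rs[q]}\ \bigvee_{a\in A(r)}\MD{a},\\
g(\pd{q}) &= \PD{q}\vee\Biggl(\Bigl(\bigvee_{r\in\Rsd[q]}\app(r)\Bigr)\wedge\MD{\non q}
   \wedge\bigwedge_{s\in R[\non q]}\Bigl(\dis(s)\vee\bigvee_{t\in\Sup(s)}\app(t)\Bigr)\Biggr),\\
g(\md{q}) &= \MD{q}\wedge\Biggl(\Bigl(\bigwedge_{r\in\Rsd[q]}\dis(r)\Bigr)\vee\PD{\non q}
   \vee\bigvee_{s\in R[\non q]}\Bigl(\app(s)\wedge\bigwedge_{t\in\Sup(s)}\dis(t)\Bigr)\Biggr).
\end{align*}
Each conjunction or disjunction, of whatever length, is one gate,
and $[q\in F]$ and $[q\notin F]$ are constants.
An occurrence of a tagged literal, of $\app(r)$ or of $\dis(r)$ on a right-hand side
is a single wire from the node of that name.
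\end{defn}

The graph is acyclic, since $\app(r)$ and $\dis(r)$ read only inputs
and no output gate occurs on a right-hand side.
In Example~\ref{ex} we have $\Sup(r_2)=\{r_1\}$ and $\Sup(r_3)=\emptyset$,
so $g(\pd{e})$ computes
\[
\PD{e}\vee\bigl(\app(r_1)\wedge\MD{\neg e}\wedge(\dis(r_2)\vee\app(r_1))\wedge\dis(r_3)\bigr).
\]

\begin{thm}\label{thm:circuit}
Let $D$ be a defeasible theory with $N$ symbols.
\begin{enumerate}
\item[(a)] A set $X\subseteq T$ licenses $c\in T$ iff it makes $g(c)$ true.
\item[(b)] $C_D$ has $O(N)$ nodes and wires, and can be built in $O(N)$ time.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The four formulas repeat the conditions of Section~\ref{sec:proof} clause by clause,
except that in (2.3.2) the variable $t$ ranges over $\Sup(s)$ rather than $\Rsd[q]$.
This changes nothing:
a rule $t$ with $t\not>s$ is never a witness in (2.3.2) for $\pd{q}$,
and always meets the requirement in (2.3.2) for $\md{q}$.

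(b) Mark the facts.
Put each rule, according to its kind, on the lists $R[q]$, $\Rsd[q]$ and $\Rs[q]$
for its head $q$.
For each listed pair $t>s$, put $t$ on the list $\Sup(s)$
if $t$ is not a defeater and the two heads are complementary.
This takes $O(N)$ time,
and these lists, together with the bodies $A(r)$, have total length $O(N)$.

Now write out Definition~\ref{def:circuit}, storing each wire with its source.
This costs constant time for each literal, each rule and each list entry visited.
Each body is traversed at most four times:
twice for $\app$ and $\dis$, and twice more if the rule is strict.
Every other list is traversed twice.
(For $\Sup(s)$, this is because $s$ belongs to $R[\non q]$ for just one $q$.)
Hence the time, and with it the size of $C_D$, is $O(N)$.
\end{proof}

\section{The Linear Algorithm}\label{sec:alg}

The algorithm is shown in Figure~\ref{fig:alg}.
It joins each output $g(c)$ back to the input $c$,
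so that $g(c)$ becomes the only predecessor of $c$.
It then collects nodes in a list $Q$, from which nothing is ever removed.

\begin{figure}[ht]
\begin{tabbing}
\hspace{2em}\=\hspace{2em}\=\hspace{2em}\=\kill
\>build $C_D$, and add a wire from $g(c)$ to $c$ for each $c\in T$\\
\>$Q:=$ the empty list\\
\>{\bf for} each node $v$\\
\>\>$n(v):=$ the number of wires into $v$ if $v$ is an AND gate, and $1$ otherwise\\
\>\>{\bf if} $n(v)=0$ {\bf then} append $v$ to $Q$\\
\>{\bf for} each $u$ in $Q$ in turn, including nodes appended along the way\\
\>\>{\bf for} each wire from $u$ to a node $v$\\
\>\>\>$n(v):=n(v)-1$\\
\>\>\>{\bf if} $n(v)=0$ {\bf then} append $v$ to $Q$\\
\>{\bf return} the tagged literals in $Q$, in order
\end{tabbing}
\caption{Computing a derivation of all consequences}\label{fig:alg}
\end{figure}

Counters only decrease, possibly below zero, so each node is appended at most once.
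The algorithm therefore terminates,
having followed each wire out of a node of $Q$ exactly once, and no other wire.
Call a node \emph{ready} if it is an AND gate with all its predecessors in $Q$,
or any other node with at least one predecessor in $Q$.
At all times $n(v)$ is its initial value less the number of wires into $v$
followed so far. Hence
\begin{itemize}
\item[$(*)$] a node is ready when it is appended,
and on termination every ready node is in $Q$.
\end{itemize}
Soundness and completeness follow from the two halves of $(*)$.
In both proofs, truth is evaluated in the acyclic circuit $C_D$.

\begin{thm}\label{thm:sound}
The sequence returned by the algorithm is a derivation in $D$.
\end{thm}

\begin{proof}
Let $X$ be the set of tagged literals currently in $Q$.
We show that every node of $Q$ is true under $X$ throughout the run.
This holds when $Q$ is empty.
An appended gate is ready, and is therefore true under $X$.
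An appended input joins $X$ and so becomes true,
while the earlier nodes stay true by monotonicity.

Just before an input $c$ is appended, it is ready, so $g(c)$ is in $Q$
and is true under $X$.
By Theorem~\ref{thm:circuit}(a), the earlier lines license $c$.
\end{proof}

\begin{thm}\label{thm:complete}
The sequence returned by the algorithm contains every consequence of $D$ in $T$.
\end{thm}

\begin{proof}
Let $X$ be the set of tagged literals in $Q$ on termination.
By induction over $C_D$, every node that is true under $X$ is in $Q$.
For an input this is the definition of $X$.
A true gate is ready by the induction hypothesis, and so is in $Q$ by $(*)$.

Suppose some derivation has a line outside $X$, and let $c$ be the first such line.
The lines before it form a subset of $X$ that licenses $c$.
By Theorem~\ref{thm:circuit}(a) and monotonicity, $g(c)$ is true under $X$,
so $g(c)$ is in $Q$.
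Then $c$ is ready, and $(*)$ gives $c\in X$, a contradiction.
\end{proof}

We arrive at Maher's theorem, in the machine model of Section~\ref{sec:formal}.

\begin{thm}\label{thm:main}
Given a finite propositional defeasible theory $D$ with $N$ symbols,
one can compute in $O(N)$ time all consequences
$\PD{q}$, $\MD{q}$, $\pd{q}$, $\md{q}$ of $D$ over its language.
They are produced in an order that forms a derivation in $D$.
\end{thm}

\begin{proof}
The algorithm is correct by Theorems~\ref{thm:sound} and~\ref{thm:complete}.
By Theorem~\ref{thm:circuit}(b), and since $|T|=O(N)$,
its first line takes $O(N)$ time and yields a graph of size $O(N)$.
The remaining lines spend constant time per node and per wire.
\end{proof}

\section{Discussion}

The proof rests on three properties of the logic.

\begin{itemize}
\item \emph{Failure is derived explicitly.}
The conditions ask whether a negative conclusion is present,
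and never whether a positive one is absent.
Thus the circuit is monotone, although the logic is not monotone in $D$.
The proof treats $\pd{q}$ and $\md{q}$ as unrelated inputs,
which is why it does not need coherence.
Loops need no special treatment either.
For the theory whose only content is $p\rightarrow p$,
neither $\PD{p}$ nor $\MD{p}$ enters $Q$, just as the proof theory prescribes.

\item \emph{The status of a body does not depend on where it is used.}
The gates $\app(r)$ and $\dis(r)$ can therefore be shared.
Without sharing, a rule with $k$ body literals that is superior to $k$ opposing rules
would contribute on the order of $k^2$ wires.

\item \emph{Conflicts are resolved by teams.}
Whether an opposing rule $s$ is answered does not depend on the rule chosen in (2.1).
So each $s$ is considered once in each of the two conditions for $\partial$,
and only the listed pairs $t>s$ matter.
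This avoids comparing every rule for $q$ with every rule for $\non q$.
\end{itemize}

Section~\ref{sec:alg} uses nothing about the inference rules
beyond Theorem~\ref{thm:circuit}.
It therefore applies to any variant of the logic
whose conditions can be compiled into a monotone circuit in linear time.
That hypothesis has to be checked for each variant.
Without team defeat, for example, each rule $r$ must consider the opponents
to which it is \emph{not} superior,
and a literal transcription can have quadratic size.

\section{Conclusion}

The linear complexity of propositional defeasible logic
follows directly from its inference rules.
Their conditions form a monotone circuit of linear size,
and one propagation through that circuit finds every consequence.
Facts, strict rules, defeaters and priorities are all handled in the form in which they are given,
and the output is a derivation in the original proof theory.

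\end{document}
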